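# Voting over Randomly Projected Linear Discriminants Is Ridge Regularization: An Exact Law and the Effect of Projection Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** An average of randomly projected linear discriminants is known to approach regularized linear discriminant analysis (RLDA) in high dimensions. The ensemble of Cannings and Samworth has two features that could take it beyond RLDA: it keeps only the projections that fit the training data best, and it combines them by a vote. We determine the effect of both. We first obtain the exact law of a randomly projected discriminant for an arbitrary training set. This law turns the link with ridge regularization into an identity: among projections with a given Mahalanobis distance, the vote weighted by the squared norm of the discriminant vector agrees with an RLDA classifier at every test point. Dimension-free bounds for the unweighted vote follow. For balanced Gaussian classes, we then find the exact asymptotic error of the Cannings–Samworth ensemble of linear discriminants. The result covers projection dimensions from one to proportional, all ensemble sizes and voting thresholds, and any subexponential number of candidate projections. The error is that of RLDA with a randomly shifted threshold, so the ensemble cannot beat tuned RLDA. If candidates are ranked by Mahalanobis distance, this remains true with exponentially many of them.

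## I. Introduction

Linear Discriminant Analysis (LDA) inverts a sample covariance matrix, and so breaks down when features are as numerous as observations. RLDA repairs this by adding a multiple of the identity. Another repair is to train LDA on several random projections of the data and combine the results. Durrant and Kabán [2] average the projected discriminants, which amounts to using the precision estimate of Marzetta, Tucci and Simon [3].

Niyazi, Kammoun, Dahrouj, Alouini and Al-Naffouri [1] showed that the two repairs agree asymptotically. When the sample size $n$, the dimension $p$ and the projection dimension $d$ grow proportionally, the infinite average behaves as RLDA with a penalty determined by $d$. They set aside, as much harder to analyze, the ensemble of Cannings and Samworth [4]. That classifier draws $M$ groups of $B$ projections, keeps the projection of smallest training error in each group, and takes a vote. Its usual settings are $d=5$, $M=500$ and $B=50$ [9]. The retained projections depend on the data and the vote is nonlinear, so the argument of [1] does not apply. The theory in [4] bounds the excess risk but does not determine it.

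The closest later work is [5], which compares voting with averaging, and asks whether selection matters, for proportional $d$ and a fixed ensemble size. Approximate ridge equivalences for unselected sketches appear in [6], [7]. An exact identity in expectation is known when coordinates are sampled from a determinantal process [8].

Our approach is geometric. The directions whose Fisher ratio exceeds a given level form an elliptic cone, and the axis of this cone is a ridge discriminant. A projected discriminant is the direction in which a random subspace touches such a cone. We compute the law of this direction by changes of variables of the kind used in integral geometry [10]. The probability that a random subspace meets a cone is treated in [11].

The contributions are:

- The finite-sample law of a projected discriminant, and an exact identity between a weighted vote and RLDA.
- Dimension-free bounds, with no model for the data, for the unweighted vote under selection by Mahalanobis distance.
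- The asymptotic error of the ensemble of [4] with LDA members, for all $d$ and $M$ and all $B=e^{o(p)}$.
- A consistent estimator of that error which requires drawing no projections.

Section II defines the classifiers, Section III states the results, Section IV applies them to tuning, and Section V concludes. The longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\Phi$ for the standard Gaussian CDF, and $\Psi=2\Phi-1$. The $j$th elementary symmetric polynomial of a list, or of the eigenvalues of a matrix, is $e_j$. The relation $\asymp$ means equality of orders. The constants $c,C>0$ may change between occurrences. They are absolute, except under the growth conditions of Section III-B, where they may depend on the bounds assumed.

## II. The Voting Ensemble Classifier

The training set has $n_i$ points in class $i\in\{0,1\}$, sample means $\hat\mu_i$, and pooled sample covariance $S$ with eigenvalues $s_1\ge\dots\ge s_p$. Put
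$$u=\hat\mu_1-\hat\mu_0,\qquad \hat\mu=(\hat\mu_0+\hat\mu_1)/2,\qquad \gamma=\ln(n_1/n_0).$$
We assume $u\ne0$ and $1\le d\le \operatorname{rank}S-2$. Probabilities are conditional on the training set unless stated otherwise.

Let $R\in\mathbb R^{d\times p}$ have i.i.d. $\mathcal N(0,1)$ entries. LDA trained on the projected data has discriminant
$$W(x)=w^T(x-\hat\mu)+\gamma,\qquad w=R^T(RSR^T)^{-1}Ru .$$
The squared Mahalanobis distance between the projected means is $T=u^Tw=w^TSw$. These quantities depend only on the row space $V$ of $R$, so the Haar projections of [4] give the same classifier.

RLDA with penalty $1/\xi$ has discriminant
$$W_\xi(x)=\beta_\xi^T(x-\hat\mu)+\gamma,\qquad \beta_\xi=(S+\xi^{-1}I)^{-1}u .$$

The ensemble draws $M$ independent groups of $B$ independent projections, and applies the same *selection rule* within each group to retain one. It outputs class 1 if at least $k$ retained discriminants are positive. The *training-error rule* of [4] retains a projection with the fewest training errors. The *distance rule* retains the one with the largest $T$, that is, with the smallest plug-in error estimate.

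Let $P$ be the law of one projection and $Q$ the law of a retained projection. A union bound gives $Q\le BP$ for every rule. The *vote margin* is
$$F(x)=\mathbb E_Q\operatorname{sign}W(x).$$

## III. Performance Analysis of the Voting Ensemble Classifier

### A. The Effective Penalty of a Projection

The function $\tau(\xi)=u^T\beta_\xi$ increases from $0$ to $\sup_z(2u^Tz-z^TSz)$. The distance $T$ is the maximum of the same quadratic over $V$. Almost surely $T>0$ and the residual $r=u-Sw$ is nonzero. Hence there is a unique $\Xi\in(0,\infty)$ with
$$\tau(\Xi)=T .$$
We call $1/\Xi$ the *effective penalty* of the projection. Define
$$a_\xi=\frac{\beta_\xi}{|\beta_\xi|},\qquad b_\xi=\frac{u}{u^Ta_\xi}-a_\xi\in a_\xi^\perp,\qquad K_\xi=S-\frac{uu^T}{\tau(\xi)} .$$
Direct multiplication gives $K_\xi a_\xi=-a_\xi/\xi$. Let $A_\xi$ be the restriction of $K_\xi$ to $a_\xi^\perp$. By rank-one interlacing, its eigenvalues satisfy
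$$s_{i+1}\le\kappa_i\le s_i,\qquad 1\le i\le p-1. \tag{1}$$
We drop the subscript $\xi$ when it is clear.

**Lemma 1.** *If $y\perp a$ and $\xi y^TAy\le1$, then $|b^Ty|\le1$. Almost surely, with $\xi=\Xi$,*
$$w=|\beta_\xi|\,\frac{a+y}{1+b^Ty}\quad\text{for some }y\perp a\text{ with }\xi y^TAy=1. \tag{2}$$

**Proof:** If $|b^Ty|>1$, then $z=a-y/(b^Ty)$ is orthogonal to $u$ and $z^TSz=z^TKz<0$, which is impossible.

Next, $w^TKw=0$ and $Kw=-r\neq0$. Since $A\succeq0$, these relations force $a^Tw\ne0$. Thus $w$ is a multiple of some $a+y$ with $\xi y^TAy=1$. The equation $u^Tw=\tau(\xi)$ fixes the multiple. ∎

### B. Main Results

#### 1) Results for an arbitrary training set

On $a^\perp$, let
$$\Gamma_{\xi,\zeta}=(I+\xi A)^{-1}(I+\zeta A)^{-1}.$$
Its determinant is taken on $a^\perp$, and as a quadratic form it is extended by zero on $a$. Let $\Pi$ be diagonal in the eigenbasis of $A$, with entries
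$$\Pi_i=\kappa_i\,e_{d-1}(\kappa_{-i})/e_d(A),$$
where $\kappa_{-i}$ is the list with $\kappa_i$ removed. Note that $\sum_i\Pi_i=d$.

**Theorem 1** *(Exact law). Given $\xi,\zeta>0$, let $g\sim\mathcal N(0,\Gamma_{\xi,\zeta})$ and*
$$y=\frac{g}{\sqrt{\xi g^TAg}},\qquad \Omega=\sqrt{g^TAg}\;\,g^T\Pi(I+\xi A)g .$$
*For every measurable $f\ge0$, with $w$ on the right given by (2),*
$$\mathbb E_P f(\Xi,w)=\frac1{\sqrt{8\pi}}\int_0^\infty\!\!\!\int_0^\infty \xi^{\frac d2-1}\zeta^{\frac{d-1}2}e_d(A)\sqrt{\det\Gamma_{\xi,\zeta}}\;\mathbb E_g\big[f(\xi,w)(1+b^Ty)^2\,\Omega\big]\,d\zeta\,d\xi. \tag{3}$$

**Proof:** See Appendix A.

Conditioning on $\Xi$ always refers to the version given by (3). The only part of the weight in (3) that is not even in $y$ is $(1+b^Ty)^2$. By (2), multiplying by $|w|^2$ removes it.

**Corollary 1** *(The weighted vote is exactly RLDA). For every $\xi>0$ and every $x\in\mathbb R^p$,*
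$$\operatorname{sign}\,\mathbb E\big[\,|w|^2\operatorname{sign}W(x)\;\big|\;\Xi=\xi\,\big]=\operatorname{sign}W_\xi(x).$$

**Proof:** See Appendix A.

The right side does not involve $d$, and the identity survives any selection based on $T$. The proof allows any $S\succeq0$, $u$ and $\gamma$. It therefore also applies to compressed least squares: given the residual sum of squares, the weighted median prediction is exactly a ridge prediction.

We next locate the penalty chosen by the distance rule. Put
$$\operatorname{df}(\xi)=\operatorname{tr}\,\xi S(I+\xi S)^{-1},\qquad U(\xi)=\ln\det(I+\xi S)-d\ln\xi .$$
The minimizer $\xi_1$ of $U$ solves $\operatorname{df}(\xi_1)=d$, which is the equation found in [1]. Define $\xi_B\ge\xi_1$ and $d_B$ by
$$U(\xi_B)=U(\xi_1)+2\ln B,\qquad d_B=\operatorname{df}(\xi_B). \tag{4}$$
Also set
$$h(\xi)=\frac{\xi s_1}{1+\xi s_1},\qquad \Delta(\xi)=\ln\frac{1+\xi s_1}{1+\xi_1s_1},$$
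$$N_\xi=\operatorname{tr}\,\xi S(I+\xi S)^{-1}(I+\xi_1S)^{-1},\qquad D=\frac{N_{\xi_1}}{h(\xi_1)} .$$

If $|\Delta(\xi)-\Delta(\xi')|\le\epsilon$, then $(I+\xi S)^{-1}$ and $(I+\xi'S)^{-1}$ agree within factors $e^{\pm\epsilon}$. The number $D$ is an effective dimension. It is close to $\operatorname{tr}S/s_1$ when $d$ is much smaller than that ratio.

**Theorem 2** *(The selected penalty). Let $Y_\pm$ have densities proportional to*
$$\xi^{d/2-1}\det(I+\xi S)^{-1/2}(1+\xi s_1)^{\pm1/2}.$$
*Then $Y_-\le\Xi\le Y_+$ in stochastic order. Let $\Xi_B$ be the value of $\Xi$ retained by the distance rule. If $0<\epsilon\le1$ and*
$$D\epsilon^2\ge C\big(\ln(2+D)+(\ln B)/D\big), \tag{5}$$
*then*
$$\mathbb P\big(|\Delta(\Xi_B)-\Delta(\xi_B)|>\epsilon\big)\le Ce^{-cD\epsilon^2}.$$

**Proof:** See Appendix B.

To treat the unweighted vote, put
$$x_\xi=x-\hat\mu+\frac{\gamma u}{\tau(\xi)},\qquad Z_\xi(x)=\frac{\sqrt{N_\xi}\;a^Tx_\xi}{\sqrt{x_\xi^T\Gamma_{\xi,\xi_1}x_\xi}} .$$
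Then $W_\xi(x)=\beta_\xi^Tx_\xi$ and $W(x)=w^Tx_\Xi$.

**Theorem 3** *(The unweighted vote). If $\Delta(\xi)\ge-1$, $0<\epsilon\le c$ and $x_\xi\neq0$, then*
$$\Big|\mathbb E[\operatorname{sign}W(x)\mid\Xi=\xi]-\Psi(Z_\xi(x))\Big|\le C\Big(\epsilon\,|\Psi(Z_\xi(x))|+\sqrt{h(\xi)/D}+e^{-cD\epsilon^2}\Big).$$

**Corollary 2.** *Use the distance rule, and let $\epsilon\le c$ satisfy (5). If $a_\xi^Tx_\xi>C|x_\xi|/D$ whenever $|\Delta(\xi)-\Delta(\xi_B)|\le\epsilon$, then $F(x)>0$. The symmetric statement holds for $F(x)<0$.*

**Proof:** See Appendix C for both statements.

Thus, whatever the data distribution, the boundary of the infinite majority vote lies within an angle $O(1/D)$ of a narrow family of RLDA hyperplanes.

#### 2) Asymptotic misclassification probabilities

Now let class $i$ be $\mathcal N(\mu_i,\Sigma)$ with prior $\pi_i$. Let $p\to\infty$ under the conditions

- (a) $p\asymp n_0\asymp n_1$;
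- (b) $|\mu_1-\mu_0|$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are bounded;
- (c) $\limsup d/\min(n,p)<1$.

Unlike the regime of [1], this allows $d$ to stay fixed.

Let $\mathrm{Err}$ be the misclassification probability of the ensemble, taken over the test point and the projections. Let $\eta_{k:M}$ be the $k$th largest of $M$ independent standard normals. For a vector $\beta$, put $m_i=\beta^T(\mu_i-\hat\mu)+\gamma$ and $\sigma^2=\beta^T\Sigma\beta$, and define
$$\mathcal E(\beta,\varsigma)=\pi_0\,\mathbb E\,\Phi\Big(\frac{m_0+\varsigma\eta_{k:M}}{\sigma}\Big)+\pi_1\,\mathbb E\,\Phi\Big(-\frac{m_1+\varsigma\eta_{k:M}}{\sigma}\Big). \tag{6}$$
This is the error of the linear rule with direction $\beta$ when its threshold is shifted at random.

The limits below hold almost surely in the training sets and uniformly over $1\le k\le M<\infty$. In particular, $k$ and $M$ may depend on the training set.

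**Theorem 4** *(Proportional $d+\ln B$). Suppose $\liminf(d+\ln B)/p>0$ and one of the following holds:*

1. *the distance rule is used and $\ln B=O(p)$;*
2. *an arbitrary rule is used, even one that knows the true parameters, and $\ln B=o(p)$.*

*Then*
$$\mathrm{Err}-\mathcal E(\beta_{\xi_B},\varsigma)\to0,\qquad \varsigma^2=\frac{|\beta_{\xi_B}|^2}{\xi_B(1-d/n)(1-d_B/n)} .$$
*In case 2, $\xi_B/\xi_1\to1$, so selection has no asymptotic effect.*

**Proof:** See Appendix D.

For low-dimensional projections selection does have an effect, which is captured by one scalar. Let $\chi_1,\dots,\chi_B$ be chi variables with $d$ degrees of freedom and $\eta_1,\dots,\eta_B$ standard normals, all independent. Set
$$\bar\chi(\upsilon)=\mathbb E\,\chi_{j^*},\qquad j^*=\arg\max_{j\le B}(\chi_j+\upsilon\eta_j).$$

**Theorem 5** *(Small $d+\ln B$). Suppose $d+\ln B=o(p)$ and $n_0=n_1$. Then*
$$\mathrm{Err}-\mathcal E(u,\varsigma)\to0,\qquad \varsigma=\frac{|u|\sqrt{\operatorname{tr}S}}{\bar\chi(\upsilon)},$$
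*where $\upsilon=0$ for the distance rule and*
$$\upsilon^2=\frac{2(\pi-2)\operatorname{tr}S}{n|u|^2}$$
*for the training-error rule. In both cases $\bar\chi(\upsilon)^2\asymp d+\ln B$.*

**Proof:** See Appendix E.

**Corollary 3** *(Selection does not beat RLDA). Use the training-error rule with $\ln B=o(p)$, or the distance rule with $\ln B=O(p)$. Assume $n_0=n_1$ or $\liminf d/p>0$. Then $\mathrm{Err}$ is at least the error of RLDA with optimal penalty and threshold, minus $o(1)$.*

**Proof:** Every subsequence has a further subsequence covered by Theorem 4 or Theorem 5, and their proofs use one fixed almost sure event. Expression (6) is an average of errors of linear rules with direction $\beta$. Here $\beta$ is $\beta_{\xi_B}$ or $u=\lim_{\xi\to0}\beta_\xi/\xi$. ∎

**Corollary 4.** *In Theorem 5, the majority vote with odd $M$ satisfies*
$$\mathrm{Err}-\Phi\left(-\frac{|\mu_1-\mu_0|^2/2}{\sqrt{u^T\Sigma u+\dfrac{\pi|u|^2\operatorname{tr}S}{2M\bar\chi(\upsilon)^2}}}\right)\to0 .$$

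**Proof:** Since $n_0=n_1$, both $m_1$ and $-m_0$ equal $|\mu_1-\mu_0|^2/2+o(1)$. If $M\to\infty$, the sample median is asymptotically $\mathcal N(0,\pi/(2M))$. If $M$ is bounded, both terms tend to $1/2$ because $\varsigma\to\infty$. ∎

In this regime the classifier of [4] is a noisy nearest-centroid rule. It is no better than guessing when $M(d+\ln B)\ll p$, and the noise disappears when $M(d+\ln B)\gg p$.

## IV. Tuning the Ensemble

Only $m_0$, $m_1$ and $\sigma$ in (6) involve unknown parameters, and they are statistics of RLDA. For fixed $\xi$ they have the consistent estimators ([12], [1, Appendix B])
$$\hat m_i=\gamma+(2i-1)\Big(\frac{\tau(\xi)}2-\frac{\operatorname{df}(\xi)}{n_i(1-\operatorname{df}(\xi)/n)}\Big),\qquad \hat\sigma^2=\frac{\beta_\xi^TS\beta_\xi}{(1-\operatorname{df}(\xi)/n)^2}.$$
The estimators and their targets are uniformly Lipschitz on bounded ranges of $\xi$, so consistency also holds at $\xi_B$. In the setting of Theorem 5, the independence of $u$ and $S$ gives the estimators $\hat m_1=-\hat m_0=|u|^2/2-2\operatorname{tr}S/n$ and $\hat\sigma^2=u^TSu$.

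Substitution into (6) yields a consistent estimator of $\mathrm{Err}$ for any admissible $(d,B,M,k)$ from one eigendecomposition of $S$.

The formulas also measure the benefit of selection.

- In Theorem 4, selection gives the direction of an unselected ensemble of dimension $d_B$. By (9) below, $d_B-d=O(\sqrt{p\ln B})$. Changing the dimension by a constant fraction of $p$ in this way takes exponentially many candidates.
- In Corollary 4, selection only multiplies the effective ensemble size, by $(\bar\chi/\mathbb E\chi_1)^2$. Gaussian concentration gives $\bar\chi\le\mathbb E\chi_1+\sqrt{2\ln B}$. For $d=5$ and $B=50$ the multiplier is below $5.4$, whereas keeping every candidate multiplies the size by $50$.

## V. Conclusion

A randomly projected discriminant lies on a cone whose axis is a ridge discriminant, and its law is symmetric about that axis up to one explicit factor. This gives an exact identity between weighted voting and RLDA. It also gives the asymptotic error of the Cannings–Samworth ensemble, and shows that the limitation found in [1] survives both voting and selection.

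We have not determined the effect of the training-error rule with exponentially many candidates. The results also do not cover nonlinear base classifiers or axis-aligned projections, which can exploit structure that RLDA ignores.

## Appendix A: Proof of Theorem 1 and Corollary 1

### A. Reduction to one-dimensional projections

For fixed $V$, the map $(w,r)\mapsto u=Sw+r$ from $V\times V^\perp$ to $\mathbb R^p$ is block triangular. Its Jacobian is $\det S_V$, where $S_V$ is the compression of $S$ to $V$. Its inverse returns the discriminant vector and the residual.

Use polar coordinates $w=s\theta$ and $r=t\theta'$, and average over $V$. Then $(\theta,\theta')$ is a uniform orthonormal pair. Given the pair, $V=\mathbb R\theta\oplus V'$, with $V'$ uniform of dimension $d-1$ in $\{w,r\}^\perp$.

Let $L$ be the compression of $S-uu^T/T$ to $\{w,r\}^\perp$. Since $z^TSw=z^Tu$ for $z\perp r$, a Schur complement gives $\det S_V=\theta^TS\theta\,\det L_{V'}$. As $e_{d-1}(L)$ is a sum of principal minors in every orthonormal basis,
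$$\mathbb E\det L_{V'}=e_{d-1}(L)\Big/\binom{p-2}{d-1}.$$
Therefore
$$\mathbb E\!\int f(w,u)\,du=\frac{|\mathbb S^{d-1}||\mathbb S^{p-d-1}|}{\binom{p-2}{d-1}}\,\mathbb E\!\iint f\;\theta^TS\theta\;e_{d-1}(L)\,s^{d-1}t^{p-d-1}\,ds\,dt .$$

Compare this with the case $d=1$ and apply the duplication formula for the Gamma function. For almost every $u$, the law of $w$ has density
$$J=\frac{\Gamma(\frac{d+1}2)\Gamma(\frac{p-d+1}2)}{\Gamma(p/2)}\Big(\frac{|w|}{|r|}\Big)^{d-1}e_{d-1}(L) \tag{7}$$
with respect to its law for $d=1$.

To extend this to every $u\ne0$, note that $w=\theta\,u^T\theta/\theta^TS\theta$ is determined by its direction. Both laws are carried by the open set of directions with $u^T\theta\ne0$, $\theta^TS\theta>0$ and $r\ne0$. For a continuous test function compactly supported in that set, both integrals are continuous in $u$ by bounded convergence.

### B. Evaluation of the density

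Let $z=a+y$, $v=(I+\xi A)^{1/2}y$ and $\omega=v/|v|$. From $\xi y^TAy=1$ we get
$$|z|^2=|v|^2,\qquad |Kz|^2=v^TAv/\xi,\qquad z\perp Kz .$$
For small $t$, put $q_j=z^TK^j(I+tK)^{-1}z$. Then $q_0+tq_1=|z|^2$ and $q_1+tq_2=0$, so $q_0q_2-q_1^2=q_2|z|^2$. Jacobi's complementary minor identity gives
$$\det(I+tL)=\det(I+tK)\,q_2/|Kz|^2 .$$
Using $1/\xi=\sum\kappa_iy_i^2$,
$$q_2=\frac{\xi^{-2}}{1-t/\xi}+\sum_i\frac{\kappa_i^2y_i^2}{1+t\kappa_i}=\frac{1}{\xi-t}\sum_i\frac{\kappa_iv_i^2}{1+t\kappa_i}.$$
Hence
$$\det(I+tL)=\frac{\sum_i\kappa_iv_i^2\prod_{j\ne i}(1+t\kappa_j)}{v^TAv}.$$
Reading off the coefficient of $t^{d-1}$, and using $r=-Kw$, we obtain
$$e_{d-1}(L)=e_d(A)\,\frac{\omega^T\Pi\omega}{\omega^TA\omega},\qquad \frac{|w|^2}{|r|^2}=\frac{\xi}{\omega^TA\omega}.$$

### C. The law for $d=1$ and the conclusion

For $d=1$ the direction $\theta$ is uniform, and $\Xi$ is the root of $\xi\mapsto\theta^TK_\xi\theta$. Since $\tau'(\xi)=|\beta_\xi|^2/\xi^2$, the derivative of this function is $(u^T\theta)^2/(\xi u^Ta)^2$.

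In the chart $\theta=\pm(a+y)/\sqrt{1+|y|^2}$, uniform measure is $2|\mathbb S^{p-1}|^{-1}(1+|y|^2)^{-p/2}dy$. By the coarea formula, $(\Xi,y)$ has law
$$\frac{2}{|\mathbb S^{p-1}|}(1+b^Ty)^2(1+|y|^2)^{-p/2}\,\delta(\xi y^TAy-1)\,dy\,\frac{d\xi}{\xi},$$
where $\delta(q)\,dy$ is surface measure on $\{q=0\}$ divided by $|\nabla q|$.

Pass to $v$, integrate out $|v|$, and multiply by (7). With $H=A(I+\xi A)^{-1}$ and $d\omega$ the uniform probability on the sphere of $a^\perp$, the law for general $d$ is
$$\frac{\Gamma(\frac{d+1}2)\Gamma(\frac{p-d+1}2)}{\sqrt\pi\,\Gamma(\frac{p-1}2)}\;\frac{\xi^{d/2-1}e_d(A)}{\sqrt{\det(I+\xi A)}}\;(1+b^Ty)^2\,\frac{\sqrt{\omega^TH\omega}\;\,\omega^T\Pi\omega}{(\omega^TA\omega)^{(d+1)/2}}\,d\omega\,d\xi. \tag{8}$$

The last fraction is homogeneous of degree $2-d$. We may thus replace $\omega$ by a standard Gaussian vector $v$ and divide by
$$\mathbb E|v|^{2-d}=2^{1-d/2}\,\Gamma(\tfrac{p-d+1}2)\big/\Gamma(\tfrac{p-1}2).$$
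Now insert
$$2^{\frac{d+1}2}\Gamma(\tfrac{d+1}2)(v^TAv)^{-\frac{d+1}2}=\int_0^\infty\zeta^{\frac{d-1}2}e^{-\zeta v^TAv/2}\,d\zeta .$$
Absorbing the exponential into the Gaussian density and putting $g=(I+\xi A)^{-1/2}v$ gives (3). ∎

### D. Proof of Corollary 1

The matrices $A$, $H$ and $\Pi$ have the same kernel. After multiplication by $|w|^2$, the integrand in (8) is therefore at most a constant times $(\omega^TA\omega)^{-d/2}$. This is integrable because $\operatorname{rank}A>d$.

The weighted law is even in $y$, and by Lemma 1,
$$\operatorname{sign}W(x)=\operatorname{sign}(a^Tx_\xi+y^Tx_\xi).$$
The average of this sign over $\pm y$ is $\operatorname{sign}(a^Tx_\xi)$ if $|y^Tx_\xi|<|a^Tx_\xi|$. It is half of that at equality, and zero otherwise. When $a^Tx_\xi\ne0$, the first event has positive measure, because $\operatorname{rank}A\ge2$ provides an admissible $y$ orthogonal to $x_\xi$. ∎

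## Appendix B: Proof of Theorem 2

### A. Stochastic bounds

We have $\Xi>\xi$ exactly when $RK_\xi R^T$ is not positive semidefinite. In the eigenbasis of $K_\xi$, this reads
$$X_\kappa:=g_0^T\Big(\sum_i\kappa_ig_ig_i^T\Big)^{-1}g_0>\xi,$$
with independent $g_i\sim\mathcal N(0,I_d)$. The variable $X_\kappa$ decreases in each $\kappa_i$. By (1), $\Xi$ lies stochastically between the versions of $X_\kappa$ obtained by deleting $s_p$, and by deleting $s_1$, from the spectrum of $S$.

The version that deletes $s_j$ has the law of $\Xi$ in the problem where $u$ is the $j$th eigenvector of $S$. In that problem $A$ is constant and $b=0$. By (8), the density is proportional to
$$\xi^{d/2-1}\det(I+\xi S)^{-1/2}(1+\xi s_j)^{1/2}\psi(\xi),$$
where $\psi$ is a fixed mixture of the functions $\sqrt{\omega^TH\omega}$. Here $\psi$ is nonincreasing and $(1+\xi s_1)^{1/2}\psi$ is nondecreasing. Monotonicity of the likelihood ratios gives $Y_-\le\Xi\le Y_+$.

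### B. Concentration

Use the variable $t=\ln\xi$. Write $t_B=\ln\xi_B$, $\Delta_B=\Delta(\xi_B)$ and $\mathcal I=U-U(\xi_1)$. Then $0<\Delta'<1$ and
$$\mathcal I'=\operatorname{df}(\xi)-d=(\xi-\xi_1)\sum_i\frac{s_i}{(1+\xi s_i)(1+\xi_1s_i)} .$$
Each ratio $(1+\xi s_i)/(1+\xi_1s_i)$ lies between $1$ and $e^\Delta$. This gives the first bound below, and integration gives the second:
$$D(1-e^{-|\Delta|})\le|\mathcal I'|\le D(e^{|\Delta|}-1),\qquad 2\ln B\ge D(\Delta_B-1+e^{-\Delta_B}). \tag{9}$$

**Lemma 2.** *Let $f$ be a positive $C^1$ probability density with $|2(\ln f)'+\mathcal I'|\le2$. For $0<\epsilon\le1$, the set $\{|\Delta|>\epsilon\}$ has mass at most $3e^{-D\epsilon^2/32}$.*

**Proof:** We may assume $D\epsilon\ge32$. By (9), $(\ln f)'\le-D\epsilon/16$ wherever $\Delta\ge\epsilon/2$. Thus $\Delta(t)>\epsilon$ implies $f(t)\le e^{-D\epsilon^2/32}f(t-\epsilon/2)$. Integrate, and argue in the same way on the left. ∎

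The densities of $\ln Y_\pm$ are $f_\pm=e^{(-\mathcal I\pm\Delta)/2}/C_\pm$, and Lemma 2 applies to them. Condition (5) makes $D$ large. We claim that
$$c/D\le C_\pm\le C. \tag{10}$$
The lower bound follows by integrating over $[t_1-1/D,t_1]$, where $|\mathcal I'|\le2$.

For the upper bound, let $N=N_{\xi_1}=\mathcal I''(t_1)$. From $N=Dh(\xi_1)$ and $N\ge d(1-h(\xi_1))$ we get $N\ge1/2$. Since $|\mathcal I'''|\le\mathcal I''$, it follows that $\mathcal I(t)\ge(|t-t_1|-1)/2$, so $\int e^{-\mathcal I/2}\le C$. By Lemma 2, at least half the mass of $f_\pm$ lies in $\{|\Delta|\le1\}$. This proves (10).

By (4), (9) and (10), $|\ln(Bf_\pm(t_B))|$ is $O(\ln(2+D)+(\ln B)/D)$. By (5), this is a small multiple of $D\epsilon^2$.

*Upper tail.* Define $t'$ by $\Delta(t')=\Delta_B+\epsilon/2$. Then $f_+(t')\le e^{1/4}f_+(t_B)$, and beyond $t'$ we have $(\ln f_+)'\le-D\epsilon/16$. The set $\{\Delta>\Delta_B+\epsilon\}$ lies beyond $t'+\epsilon/2$, so its mass is at most $e^{-cD\epsilon^2}/B$. Take a union bound over the candidates.

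*Lower tail.* If $\Delta_B\le\epsilon/2$, apply Lemma 2 to one candidate. Otherwise $(\ln f_-)'\le-D\epsilon/16$ on $[t_B-\epsilon/4,t_B]$. The left half of this interval has mass at least
$$\frac\epsilon8f_-(t_B)\,e^{D\epsilon^2/128}\ge e^{cD\epsilon^2}/B.$$
All $B$ candidates fall below $t_B-\epsilon/4$ with probability at most $\exp(-e^{cD\epsilon^2})$. ∎

## Appendix C: Proof of Theorem 3 and Corollary 2

Let $\nu_\xi$ be the probability law of $(\zeta,g)$ obtained from (3) at fixed $\xi$ by omitting $(1+b^Ty)^2$. It is even in $g$. The true conditional law is
$$\frac{(1+b^Ty)^2}{1+\mathbb E_{\nu_\xi}(b^Ty)^2}\,\nu_\xi\le4\nu_\xi. \tag{11}$$

**Lemma 3.** *Let $\Delta(\xi)\ge-1$, $\epsilon\le c$ and $D\epsilon^2\ge C$.*

1. *$\nu_\xi(|\Delta(\zeta)|>\epsilon)\le3e^{-D\epsilon^2/32}$.*
2. *$N_\xi\ge Dh(\xi)/e$ and $b^T\Gamma_{\xi,\zeta}b\le4h(\xi)^2$.*
3. *If $|\Delta(\zeta)|\le\epsilon$, the density of $\nu_\xi(\cdot\mid\zeta)$ with respect to $\mathcal N(0,\Gamma_{\xi,\zeta})$ has $L^2$ norm at most $C$. Outside a set of mass $Ce^{-cD\epsilon^2}$ under either law, this density is $1+O(\epsilon)$, and*
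$$\xi g^TAg=(1+O(\epsilon))N_\xi,\qquad |b^Ty|\le\epsilon .$$

**Proof:** Write $\operatorname{df}_A$ for $\operatorname{df}$ computed from $A$. By (1), $0\le\operatorname{df}-\operatorname{df}_A\le1$. Write $g=\Gamma_{\xi,\zeta}^{1/2}z$ with $z$ standard Gaussian.

*Part 1.* The density of $\ln\zeta$ is proportional to $\zeta^{(d+1)/2}\det(I+\zeta A)^{-1/2}\,\mathbb E\Omega$. For fixed $z$, the derivative of $\ln\Omega$ in $\ln\zeta$ lies in $[-3/2,0]$. Lemma 2 therefore applies.

*Part 2.* For $0\le s\le s_1$,
$$\frac{1+\xi s_1}{1+\xi s}\ge e^{-1}\frac{1+\xi_1s_1}{1+\xi_1s},$$
which gives the bound on $N_\xi$.

Lemma 1 gives $bb^T\preceq\xi A$, so $b^T\Gamma_{\xi,\zeta}b\le h(\xi)$. Since $u$ is proportional to $(I+\xi S)a$, we also have $|b|\le\xi s_1$. Finally, $\min\{h(\xi),(\xi s_1)^2\}\le4h(\xi)^2$.

*Part 3.* We show that both quadratic forms in $\Omega$ have the form $\sum\alpha_iz_i^2$ with
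$$\max_i\alpha_i\le\frac CD\sum_i\alpha_i. \tag{12}$$

For $\xi g^TAg$, the coefficients are within factors $e^{\pm\epsilon}$ of $\varphi(\kappa_i)$, where
$$\varphi(s)=\frac{\xi s}{(1+\xi s)(1+\xi_1s)}.$$
On $[0,s_1]$ this function is unimodal and at most $h(\xi)$. By (1), $|\sum\varphi(\kappa_i)-N_\xi|\le2h(\xi)$. Part 2 gives (12) and shows that the mean of the form is $(1+O(\epsilon))N_\xi$.

For the other form, the coefficients are within factors $e^{\pm\epsilon}$ of $\Pi_i(1-h_i)$, where $h_i=\xi_1\kappa_i/(1+\xi_1\kappa_i)$. We can write
$$\Pi_i=\frac{\zeta_i\kappa_i}{1+\zeta_i\kappa_i},\qquad \zeta_i=\frac{e_{d-1}(\kappa_{-i})}{e_d(\kappa_{-i})}.$$
Consider the sum of independent Bernoulli variables with odds $\zeta_i\kappa_j$, $j\ne i$. Its law is log-concave with equal masses at $d-1$ and $d$, so both are modes. Every mode of a Bernoulli sum is within $1$ of its mean [13]. Hence
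$$\operatorname{df}_A(\zeta_i)\ge d-1,\qquad \operatorname{df}(\zeta_i)\le d+2 .$$
The second inequality and (9) give
$$\Pi_i\le h(\zeta_i)\le h(\xi_1)+2/D=(N+2)/D.$$
The first, applied to the smallest $\zeta_i$, gives $\sum(h_i-\Pi_i)_+\le1$. Interlacing gives $\sum h_i(1-h_i)\ge N-1$. Using also $\sum\Pi_i=d\ge1$, we find
$$\sum_i\Pi_i(1-h_i)\ge\max\{N-2,\;1-N/D\}\ge c(N+2).$$
This proves (12).

Divide each form by its mean. The results have variance $O(1/D)$ and bounded moments of each order. By Bernstein's inequality they lie within $\epsilon$ of $1$ outside Gaussian mass $Ce^{-cD\epsilon^2}$. This gives the claims about the density $\Omega/\mathbb E\Omega$ and about $\xi g^TAg$. Part 2 and a Gaussian tail bound give the claim about $b^Ty$. The Cauchy–Schwarz inequality transfers the exceptional probabilities to $\nu_\xi(\cdot\mid\zeta)$. ∎

**Proof of Theorem 3:** The claim is trivial unless $D\epsilon^2\ge C$. By (11) and Lemma 3, replacing the conditional law by $\nu_\xi$ changes the expectation by at most
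$$4\,\mathbb E_{\nu_\xi}|b^Ty|\le C\sqrt{h(\xi)/D}+Ce^{-cD\epsilon^2}.$$
By symmetry, the expectation under $\nu_\xi$ is
$$\operatorname{sign}(a^Tx_\xi)\;\nu_\xi\Big(|g^Tx_\xi|<|a^Tx_\xi|\sqrt{\xi g^TAg}\Big).$$
If $|\Delta(\zeta)|\le\epsilon$, then $\Gamma_{\xi,\zeta}$ is within factors $e^{\pm\epsilon}$ of $\Gamma_{\xi,\xi_1}$. By Lemma 3, the last probability equals
$$(1+O(\epsilon))\,\Psi\big((1+O(\epsilon))|Z_\xi|\big)+O(e^{-cD\epsilon^2}).$$
Concavity of $\Psi$ on $[0,\infty)$ moves the inner factor outside. ∎

**Proof of Corollary 2:** Since $\Gamma_{\xi,\xi_1}\preceq I$, the hypothesis and Lemma 3 make $Z_\xi$ exceed a large multiple of $\sqrt{h(\xi)/D}$. Theorems 2 and 3 then give
$$F(x)\ge\mathbb E\sqrt{h(\Xi_B)/D}-Ce^{-cD\epsilon^2}.$$
The proof of (10) shows that $\mathbb P(\Xi_B\ge\xi_1/e)\ge c/D$ and $h(\xi_1)\ge1/(2D)$. So the first term is at least $cD^{-2}$, which exceeds the second by (5). ∎

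## Appendix D: Proof of Theorem 4

### A. Preliminaries

Standard Gaussian concentration and singular value bounds [14], with the Borel–Cantelli lemma, give almost surely
$$s_1\asymp|u|\asymp1,\qquad |\mu_i-\hat\mu|=O(1),\qquad \operatorname{tr}S/\operatorname{tr}\Sigma\to1,\qquad s_{\lceil d+cp\rceil}\ge c .$$
We fix such a sequence of training sets. Then $\xi_1\asymp d/p$ and $D\asymp p$.

By (9), $\xi_B=O(1)$ if $\ln B=O(p)$, and $\Delta_B\to0$ if $\ln B=o(p)$. Also, $d$ and $2\ln B$ are both at most $\xi_B\operatorname{tr}S$. Hence $\xi_B\asymp1$ in Theorem 4.

We use the known almost sure limit ([15], [1, Appendix B])
$$\frac1n\operatorname{tr}\,\xi\Sigma(I+\xi S)^{-1}-\frac{\operatorname{df}(\xi)/n}{1-\operatorname{df}(\xi)/n}\to0 .$$
The left side has a uniformly bounded second derivative on $[0,C]$, so the convergence holds in $C^1$. Taking the divided difference at $\xi_1$ and $\xi_B$ gives
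$$\frac{\operatorname{tr}\,\Sigma(I+\xi_BS)^{-1}(I+\xi_1S)^{-1}}{N_{\xi_B}}=\frac{\varsigma^2}{|\beta_{\xi_B}|^2}+o(1). \tag{13}$$

Put $Y(x)=\Psi^{-1}(F(x))$. Each member votes for class 1 with probability $\Phi(Y(x))$, so the ensemble does so with probability $\mathbb P(Y(x)+\eta_{k:M}>0)$. For Theorems 4 and 5 it suffices to prove that, for $x$ drawn from either class,
$$\varsigma Y(x)-\beta^T(x-\hat\mu)-\gamma\to0\quad\text{in probability}. \tag{14}$$
Indeed, the linear discriminant is Gaussian with variance $\sigma^2\asymp1$. So (14) gives convergence in Kolmogorov distance, and hence (6) uniformly in $k$ and $M$.

### B. The distance rule

Take $\epsilon=p^{-1/4}$. By Theorem 2, $\Xi_B=\xi_B+O(\epsilon)$ with probability tending to one.

The matrix $\Gamma_{\xi,\xi_1}$ has norm at most one, and differs from $(I+\xi S)^{-1}(I+\xi_1S)^{-1}$ by a matrix of bounded rank. Concentration of Gaussian quadratic forms and (13) show that $Z_\xi(x)-W_{\xi_B}(x)/\varsigma\to0$ in probability. The rate is uniform over $\xi=\xi_B+O(\epsilon)$.

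Theorem 3 and Fubini's theorem now give
$$\mathbb E_x\big|F(x)-\Psi(W_{\xi_B}(x)/\varsigma)\big|\to0 .$$
Since $\varsigma\asymp1$ and $W_{\xi_B}(x)$ is tight, (14) follows.

### C. An arbitrary rule

Here $\xi_B/\xi_1\to1$. By part B with $B=1$, it is enough to show $\mathbb E_x(F-F_P)^2\to0$, where $F_P$ is the margin without selection.

Fix a small $\epsilon>0$ and a unit vector $v$, and put $\beta=\beta_{\xi_1}$. Apply Theorem 2 with $B=1$, Lemma 3, and Gaussian concentration to (2). Together with (13), they give
$$v^Tw=v^T\beta+O(\epsilon),\qquad w^T\Sigma w=\sigma^2+\varsigma^2+O(\epsilon)$$
outside $P$-probability $Ce^{-cp\epsilon^2}$. Conditioning on an independent copy $w'$ gives $w^T\Sigma w'=\sigma^2+O(\epsilon)$ with a similar exception.

Let $\mathcal K(w,w')=\mathbb E_x[\operatorname{sign}W(x)\operatorname{sign}W'(x)]$. This is a smooth function of the mean and covariance of the Gaussian pair $(W(x),W'(x))$, and that covariance is uniformly nondegenerate near the values above. So $\mathcal K$ equals a constant plus $O(\epsilon)$ outside the exceptional event. Since $Q\le BP$,
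$$\mathbb E_x(F-F_P)^2=\iint\mathcal K\,d(Q-P)\,d(Q-P)=O(\epsilon)+O(B^2e^{-cp\epsilon^2}).$$
Let $p\to\infty$ and then $\epsilon\to0$. ∎

## Appendix E: Proof of Theorem 5

Put
$$\ell=d+\ln B,\qquad a_0=\frac{u}{|u|},\qquad \tilde w=\frac{\sqrt{\operatorname{tr}\Sigma}\;w}{\sqrt{w^T\Sigma w}}.$$
Passing to subsequences, we assume that $d/\ell$ and $\upsilon$ converge, and that either $\ell\to\infty$ or $d$ and $B$ are constant.

### A. Linearization of the vote

For a fixed unit vector $v$, we have $|v^T\tilde w|\le C\sqrt p\,|\mathrm{Proj}_Vv|$. Under $P$, the right side exceeds $C\sqrt d+s$ with probability at most $2e^{-cs^2}$. Since $Q\le BP$,
$$\mathbb E_Q|v^T\tilde w|^3\le C\ell^{3/2}. \tag{15}$$

For $x$ from either class, $\tilde w^T(x-\hat\mu)/\sqrt{\operatorname{tr}\Sigma}=m+G$, with $G$ standard normal and $m$ bounded. The Hermite coefficients of orders $0$, $1$ and $2$ of the remainder
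$$\operatorname{sign}(m+G)-\sqrt{2/\pi}\,(m+G)$$
are $O(|m|^3)$, $O(m^2)$ and $O(|m|)$. For two members whose normal variables have correlation $\rho$, the expected product of the remainders is therefore $O(|mm'|^3+|\rho|^3)$. By (15), its $Q\otimes Q$ average is $O((\ell/p)^{3/2})$. Hence, in $L^2$,
$$F(x)=\sqrt{\frac{2}{\pi\operatorname{tr}\Sigma}}\;(x-\hat\mu)^T\,\mathbb E_Q\tilde w+o\big(\sqrt{\ell/p}\big).$$

To obtain (14), it remains to show that for every sequence of unit vectors $v\perp a_0$,
$$\mathbb E_Q\,a_0^T\tilde w=\bar\chi+o(\sqrt\ell),\qquad \mathbb E_Q\,v^T\tilde w=o(\sqrt\ell),\qquad \bar\chi\asymp\sqrt\ell. \tag{16}$$

### B. One candidate

Call an event *negligible* if its probability $q$ satisfies $\ell^{-1}\ln q\to-\infty$. Enlarge the probability space to carry $(\zeta,g)$ as in (3), and apply Theorem 2 and Lemma 3 with $\epsilon=(\ell/p)^{1/4}$.

Outside a negligible event, $\xi=\Xi$ and $\zeta$ are $o(1)$, so $|a_\xi-a_0|=o(1)$. The conditional density of $g$ relative to $\mathcal N(0,\Gamma_{\xi,\zeta})$ is $1+o(1)$, and
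$$\tilde w=(1+o(1))\big[(1+o(1))\chi\,a_\xi+g\big],\qquad \chi:=\sqrt{\xi\operatorname{tr}S}. \tag{17}$$

A net argument shows that $\|RSR^T/\operatorname{tr}S-I\|\le\epsilon$ outside probability $2\cdot9^de^{-cp\epsilon^2}$. Also $\tau(\xi)=(1+o(1))\xi|u|^2$. Thus, outside a negligible event, $\chi=(1+o(1))|Ra_0|$, and $|Ra_0|$ is a chi variable with $d$ degrees of freedom.

Now condition on $(\xi,\zeta)$ with $\chi=O(\sqrt\ell)$, and take $g$ exactly Gaussian. All estimates below are uniform in this conditioning.

Let $z_j=\pm(x_j-\hat\mu)$ be the centered training points, with the plus sign in class 1. Then $\sum z_j=nu/2$. The training-error rule maximizes
$$\mathcal S=n^{-1/2}\sum_j\operatorname{sign}(w^Tz_j).$$
Gaussian concentration gives, almost surely,
$$\|[z_1\cdots z_n]\|^2=O(p),\qquad \max_{i,j}|z_i^Tz_j-\delta_{ij}\operatorname{tr}\Sigma|=o(p),\qquad \max_j|a_0^Tz_j|=o(\sqrt p).$$
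The last bound uses the independence of $u$ and the within-class residuals.

Put $\sigma_j^2=\operatorname{Var}(z_j^Tg)$, $G_j=z_j^Tg/\sigma_j$ and $\alpha_j=z_j^Ta_\xi/\sigma_j$. Then $\sigma_j^2=(1+o(1))\operatorname{tr}\Sigma$ and $\sum\alpha_j^2=O(1)$. The correlation matrix $(\rho_{ij})$ of the $G_j$ has bounded norm and off-diagonal entries $o(1)$.

By (17), $\mathcal S$ lies between
$$\mathcal S^\pm=n^{-1/2}\sum_j\operatorname{sign}(G_j+t_j^\pm),\qquad t_j^\pm=\chi(\alpha_j\pm o(1)|\alpha_j|).$$
Since $\Psi(t)=\sqrt{2/\pi}\,t+O(t^2)$ and $\ell/\sqrt n=o(\sqrt\ell)$,
$$\mathbb E\mathcal S^\pm=k_0\chi+o(\sqrt\ell),\qquad k_0^2=\frac{n|u|^2}{2\pi\operatorname{tr}S}\asymp1 .$$
We claim that, for $\lambda_1,\lambda_2=O(\sqrt\ell)$,
$$\ln\mathbb E\exp\big(\lambda_1(\mathcal S^\pm-k_0\chi)+\lambda_2v^Tg\big)=\tfrac12\big(1-\tfrac2\pi\big)\lambda_1^2+\tfrac12\lambda_2^2+o(\ell). \tag{18}$$

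*Smoothing.* We use the following inequality [16, Theorem 1]. If the correlation matrix of jointly Gaussian standard variables is at most $qI$, then $\mathbb E\prod f_j(G_j)\le\prod(\mathbb Ef_j(G_j)^q)^{1/q}$ for $f_j\ge0$. For $|r_j|\le2$ and $|\lambda|\le\sqrt n$, it yields
$$\ln\mathbb E\exp\Big(\frac{\lambda}{\sqrt n}\sum_j\big(r_j(G_j)-\mathbb Er_j(G_j)\big)\Big)\le\frac{C\lambda^2}{n}\sum_j\mathbb E\,r_j(G_j)^2. \tag{19}$$

Choose an odd smooth $f$ with $|f|\le1$, bounded derivatives, and Gaussian $L^2$ distance at most $\delta$ from the sign function. For $r_j=\operatorname{sign}(\cdot+t_j^\pm)-f$, the right side of (19) is at most $C\lambda^2(\delta^2+o(1))$. By Hölder's inequality, it suffices to prove (18) with $n^{-1/2}\sum f(G_j)$ in place of $\mathcal S^\pm-k_0\chi$, and with a variance that tends to $1-2/\pi$ as $\delta\to0$.

*The smooth sum.* For $|c_1|,|c_2|\le1$, regard
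$$X=c_1n^{-1/2}\sum_jf(G_j)+c_2v^Tg$$
as a function of a standard Gaussian vector $z$. For fixed $\delta$, it satisfies $|\nabla X|\le C$ and $\|\nabla^2X\|\le C/\sqrt n$.

Following [17], [18], we use the Gaussian covariance identity
$$\mathbb E[Xe^{\lambda X}]=\lambda\,\mathbb E[\Theta e^{\lambda X}],\qquad \Theta(z)=\int_0^1\mathbb E_{z'}\big\langle\nabla X(z),\nabla X(sz+\sqrt{1-s^2}\,z')\big\rangle\,ds,$$
where $z'$ is an independent copy of $z$. The function $\Theta$ is bounded and $C/\sqrt n$-Lipschitz, with mean $\operatorname{Var}X$. A fixed deviation from its mean therefore has probability at most $2e^{-cn}$.

Also $1\le\mathbb Ee^{\lambda X}\le e^{C\lambda^2}=e^{o(n)}$ for $\lambda=O(\sqrt\ell)$. By the Cauchy–Schwarz inequality,
$$\frac{d}{d\lambda}\ln\mathbb Ee^{\lambda X}=\lambda\big(\operatorname{Var}X+o(1)\big).$$

To compute the variance, expand $f$ in orthonormal Hermite polynomials, with coefficients $f_k$. The linear part of the sum has variance $o(1)$, because $n^{-1/2}\sum z_j/\sigma_j$ is within $o(1)$ of a bounded multiple of $a_\xi$, and $g\perp a_\xi$. The remaining orders are at least three, and $n^{-1}\sum_{i\ne j}|\rho_{ij}|^3\to0$. Hence
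$$\operatorname{Var}X=c_1^2\sum_{k\ge3}f_k^2+c_2^2+o(1).$$
The series tends to $1-2/\pi$ as $\delta\to0$, which proves (18).

Inequality (19) also shows that $\mathcal S^+-\mathcal S^->\delta\sqrt\ell$ is negligible for every $\delta>0$. Note that $(1-2/\pi)/k_0^2$ is the value of $\upsilon^2$ for the training-error rule.

Define the score of a candidate as $\mathcal S/k_0$ for the training-error rule and as $\chi$ for the distance rule. We compare
$$(a_0^T\tilde w,\ \text{score},\ v^T\tilde w)\qquad\text{with}\qquad(\chi_1,\ \chi_1+\upsilon\eta_1,\ \eta_1'), \tag{20}$$
where $\eta_1'$ is a further independent standard normal.

If $\ell$ is constant, (17) and (18) show that the two triples have the same weak limit. If $\ell\to\infty$, apply the Gärtner–Ellis theorem [19] to (18), and integrate the resulting uniform conditional bounds over the exponentially tight variable $\chi/\sqrt\ell$. The two triples, divided by $\sqrt\ell$, then satisfy the same large deviation principle at speed $\ell$.

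### C. The best of $B$ candidates

If $d$ and $B$ are constant, the limiting scores have no ties. The continuous mapping theorem and the uniform integrability provided by (15) give (16).

Suppose $\ell\to\infty$ and $d/\ell\to\theta\in[0,1]$. The rate function of $(\chi_1,\eta_1,\eta_1')/\sqrt\ell$ is
$$\mathcal J(x,y,z)=\tfrac12\big(x^2-\theta-\theta\ln(x^2/\theta)+y^2+z^2\big),\qquad x\ge0,$$
with the logarithmic term omitted if $\theta=0$. Let $\mathcal C$ be the image of $\{\mathcal J\le1-\theta\}$ under the map $(x,y,z)\mapsto(x,x+\upsilon y,z)$.

Recall that $\ln B/\ell\to1-\theta$. The large deviation upper bound and a union bound put all $B$ rescaled triples near $\mathcal C$, with probability tending to one. The lower bound and independence put some triple near the image of each point with $\mathcal J<1-\theta$. By convexity, these images are dense in $\mathcal C$ when $\theta<1$. When $\theta=1$, the set $\mathcal C$ is a single point.

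The function $x+\upsilon y$ has a unique maximizer on $\{\mathcal J\le1-\theta\}$, and this maximizer has $x>0$ and $z=0$. For both triples in (20), the retained candidate, divided by $\sqrt\ell$, therefore converges in probability to the image of this point. Bound (15), and its analogue for $\max_j\chi_j$, turn this into convergence of means. This proves (16). ∎
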